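# The Price of Exactness in Multi-Genre Calibrated Recommendations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibrated recommendation list reflects a user's interests in the right proportions. When every item has one genre, a minimum-cost flow finds the best trade-off between relevance and Kullback–Leibler (KL) miscalibration. With several genres per item the problem is NP-hard, so it is natural to look for another miscalibration penalty that can still be optimized exactly. In this paper, we determine how much such a replacement must lose in the worst case, on lists of length $n$.

If items have at most $s$ genres, for fixed $s\ge2$, the best penalty given by a flow network from the items to a sink loses $(1-1/s+o(1))\ln n$. This holds unconditionally, for networks of any size. If the number of genres is unrestricted, then *every* penalty that depends only on the displayed genres and the target, and that can be optimized in polynomial time, loses at least $(1-o(1))\ln n$. Scoring each item on its own is asymptotically as good. This second bound assumes the usual parameterized hardness of Clique for penalties that ignore the names of the genres, and hardness at all large input sizes for other penalties. In contrast, a greedy algorithm loses at most $\ln 4$.

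**CCS CONCEPTS:** • Information systems → Personalization; • Theory of computation → Problems, reductions and completeness.

**KEYWORDS:** recommender systems, calibration, minimum-cost flow, surrogate objectives

## 1 INTRODUCTION

Recommender systems that optimize relevance alone tend to crowd out a user's smaller interests. Calibration counters this by asking that the genres of the recommended list follow those of the user's history. A listener who divides her time among jazz, folk and rock should find all three in her recommendations, in about the same proportions.

Steck [14] formulated calibration as the maximization of relevance minus a miscalibration penalty, and used a greedy algorithm. Later work sought exact solutions. Seymen et al. [13] changed the penalty to a weighted total variation distance and solved a mixed integer program. Abdollahpouri et al. [1] gave a polynomial-time minimum-cost flow formulation with a KL penalty and an arbitrary score for each item in each slot. Kleinberg et al. [10] gave approximation guarantees under decaying attention. The survey [6] describes the many penalties that have been tried.

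The optimality proof in [1] uses one genre per item. When an item has several genres, its unit of flow passes through only one of them. The network is then still an exact optimizer, but of a different penalty. The intended objective is NP-hard in this case [6, 14]. That fact does not settle the matter, because the penalty is a modeling choice. A better network, or some other tractable penalty, might give lists that are nearly optimal for the intended objective. We show that this is impossible in the worst case.

The closest earlier results come from economics and mechanism design. Dobzinski et al. [7] proved that gross substitutes valuations, which include those defined by flows, cannot approximate submodular valuations on $m$ items within a ratio better than $\Omega(\log m/\log\log m)$. Their result concerns function values, whereas ours concern the list that is selected. Papadimitriou et al. [12] and Buchfuhrer et al. [2] proved hardness for truthful mechanisms, which optimize the reported welfare over a restricted range. We allow the difficult part of the objective to be replaced by an arbitrary function. Camara [3] found a related conflict between exact optimization and efficient approximation for expected-utility maximizers. To our knowledge, no earlier lower bound for calibration covers all flow penalties or all tractable penalties.

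Our contributions are as follows:

- We determine, asymptotically and unconditionally, the smallest worst-case loss of a flow penalty when items have a fixed number of genres.
- Under hardness assumptions for Clique, and with unrestricted genres, we show that no tractable penalty of the displayed list is asymptotically better than scoring items separately. The penalty need not be convex, continuous or a divergence.
- We show that a greedy algorithm has constant loss for arbitrary item–slot scores. The logarithmic loss is therefore caused by the demand for exact optimization.

## 2 CALIBRATION WITH MULTI-GENRE ITEMS

There are $m$ candidates, $n$ slots and $c$ genres. Item $i$ has a genre distribution $g_i$ on $[c]$, and different items may have the same distribution. The user has a target distribution $p$ with full support. Placing item $i$ in slot $j$ earns a real score $A_{ij}$.

A list $L=(i_1,\dots,i_n)$ of distinct items has relevance $A(L)=\sum_jA_{i_jj}$ and genre distribution $q_L=\frac1n\sum_jg_{i_j}$. We use the objective of [1], with the trade-off weight absorbed into $A$:

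$$F(L)=A(L)-D_{KL}(q_L\|p),\qquad D_{KL}(q\|p)=\sum_kq(k)\ln\frac{q(k)}{p(k)}.\tag{1}$$

In our lower bounds, each $g_i$ is uniform on exactly $s$ genres. The unnormalized genre indicators of [1] would then give the penalty $sD_{KL}+s\ln s$, which is the same problem on another scale. We write $H$ for entropy with natural logarithms.

An *exact method* chooses a real-valued penalty $P$ that does not depend on $A$, and returns a list maximizing

$$A(L)-P(L).\tag{2}$$

For given candidates and target, the **loss** of $P$ is the supremum of $\max F-F(L)$ over all $A$ and all maximizers $L$ of (2). The **loss at length $n$** also takes the supremum over candidates and targets. Tie-breaking does not matter, since an arbitrarily small change of scores makes any chosen maximizer unique.

## 3 EXACT METHODS FOR CALIBRATION

### 3.1 Flow penalties

The network of [1] sends flow from a source to the slots and then to the items, each of which has capacity one. We keep this part and allow *any* network, with integer capacities and real costs, from the items to the sink. It may have any size and may depend on $p$ and on the genres of all candidates. For a set $S$ of $n$ items, $P(S)$ is the minimum cost of routing one unit from each item of $S$ to the sink. We assume that this cost is finite.

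Such functions are M-convex [11, Chapter 9]. That is, for all $n$-sets $S,S'$ and every $i\in S\setminus S'$, some $i'\in S'\setminus S$ satisfies

$$P(S-i+i')+P(S'+i-i')\le P(S)+P(S').\tag{3}$$

We use only this property, and call every real function on $n$-sets that satisfies (3) a **flow penalty**.

### 3.2 Tractable penalties

Our second class places no restriction on the form of the penalty or on the solver. Let $P(g_{i_1},\dots,g_{i_n};p)$ be any real function of the displayed genre distributions, in their order, and the target. It is defined for all $n$ and $c$.

We call $P$ **tractable** if there are a constant $C\ge1$ and an algorithm with the following property. Given a rational instance and $\eta>0$, it runs in time $O_{n,\eta}(\mathrm{size}^C)$, and with probability at least $2/3$ it returns a list within $\eta$ of the maximum of (2). Every exact polynomial-time solver qualifies. We call $P$ **neutral** if renaming the genres does not change it.

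We use two hypotheses about finding a $K$-clique in a graph with $N$ vertices.

- **(H)** There is no constant $C'$ such that, for every $K$, some bounded-error randomized algorithm decides $K$-Clique in time $O_K(N^{C'})$.
- **(H+)** This remains true when each algorithm needs to be correct only for infinitely many $N$.

Hypothesis (H) is a randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$, and follows from the randomized Exponential Time Hypothesis [5]. Hypothesis (H+) is stronger: it says that the hardness occurs at all large input sizes.

### 3.3 Baselines

We compare the two classes with three simple methods.

- **Pointwise** uses $P_0(L)=\frac1n\sum_{i\in L}D_{KL}(g_i\|p)$. It ignores all interactions between items, so (2) is an assignment problem. This penalty is tractable and neutral.
- **Primary** applies when each item has at most $s$ genres. Choose a heaviest genre for each item, and let $q'_L$ be the distribution of these genres in $L$. The penalty is $P_1(L)=-\frac1sH(q'_L)-\sum_kq_L(k)\ln p(k)$. The first term is a separable convex function of genre counts, and the second is a sum of item costs. Thus $P_1$ is a flow penalty, realized by the single-genre network of [1] with modified costs.
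- **Greedy** extends the greedy approach of [14] to slot-dependent scores. Let $\mathrm{rel}(S)$ be the best relevance of a placement of $S$ in distinct slots. Put $z_S=\frac1n\sum_{i\in S}g_i$ and $\Psi(z)=-\sum_kz(k)\ln(z(k)/p(k))$. Starting from $S=\emptyset$, add the item $i\notin S$ that maximizes $\mathrm{rel}(S+i)+\Psi(z_{S+i})$. After $n$ steps, return the best placement of $S$.

## 4 RESULTS

We first state the two lower bounds, which are proved in Sections 5 and 6.

**Theorem 4.1.** *For every $s\ge2$ and $n\ge16$, there are $n^s$ candidates with $s$ genres each, and a uniform target on $sn$ genres, for which every flow penalty has loss at least*
$$(1-1/s)\ln n-O(s\ln\ln n).$$
*Scores that do not depend on the slot suffice.*

**Theorem 4.2.** *Let $P$ be a tractable penalty. Assume (H) if $P$ is neutral, and (H+) otherwise. For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, at least one of the following holds.*

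*(a) The loss of $P$ at length $n$ is infinite.*

*(b) For every $\eta>0$ there is an instance with $2n$ candidates, a uniform target and slot-independent scores in $[0,\eta]$, in which some list has $q_L=p$, yet every maximizer of (2) covers less than an $n^{\varepsilon-1}$ fraction of the genres.*

*In particular, the loss at length $n$ is at least $(1-\varepsilon)\ln n$.*

The last sentence follows by letting $\eta\to0$, since a list that covers a fraction $y$ of a uniform target has $D_{KL}\ge-\ln y$. The failure in (b) is not specific to KL. All candidates are almost equally relevant and a perfectly calibrated list is available, yet the selected list omits almost all of the user's interests.

The baselines show that both bounds are asymptotically tight, and that Greedy escapes them.

**Proposition 4.3.** *Pointwise has loss at most $\ln n$. With at most $s$ genres per item, Primary has loss at most $(1-1/s)\ln(ns)+\ln2$. Greedy always returns a list with $F(L)\ge\max F-\ln4$.*

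*Proof.* If $P-D_{KL}$ takes values in an interval of length $\Gamma$, the loss is at most $\Gamma$. For Pointwise,
$$P_0-D_{KL}=H(q_L)-\tfrac1n\textstyle\sum_{i\in L}H(g_i)\in[0,\ln n].$$
For Primary, write $q_L=\frac1sq'_L+(1-\frac1s)q''$, where $q''$ is a distribution on at most $ns$ genres. Then $P_1-D_{KL}=H(q_L)-\frac1sH(q'_L)$ lies between $0$ and $(1-\frac1s)\ln(ns)+\ln2$.

For Greedy we adapt the exchange argument of [8]. Let $i_t$ be the $t$-th chosen item, let $S_t=\{i_1,\dots,i_t\}$, and let $O_0$ be an optimal set. We construct $n$-sets $O_t=O_{t-1}-o_t+i_t\supseteq S_t$, with $o_t\in O_{t-1}\setminus S_{t-1}$, such that
$$\mathrm{rel}(S_t)+\mathrm{rel}(O_{t-1})\le\mathrm{rel}(S_{t-1}+o_t)+\mathrm{rel}(O_t).$$
If $i_t\in O_{t-1}$, take $o_t=i_t$. Otherwise, follow the alternating path from $i_t$ in the best placements of $S_t$ and $O_{t-1}$. The latter fills every slot, so the path ends at an item $o_t\in O_{t-1}\setminus S_t$. Exchanging along the path gives the inequality. The items $o_1,\dots,o_n$ enumerate $O_0$.

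By the greedy choice,
$$\mathrm{rel}(O_{t-1})-\mathrm{rel}(O_t)\le[\Psi(z_{S_t})-\Psi(z_{S_{t-1}})]-[\Psi(z_{S_{t-1}}+g_{o_t}/n)-\Psi(z_{S_{t-1}})].$$
Put $q=z_{S_n}$ and $q^*=z_{O_0}$. Since $\Psi$ is separable and concave, the last bracket can only decrease when $z_{S_{t-1}}$ is replaced by the larger vector $q+z_{\{o_1,\dots,o_{t-1}\}}$. Summing over $t$ gives
$$\mathrm{rel}(O_0)-\mathrm{rel}(S_n)\le2\Psi(q)-\Psi(q+q^*).$$
Finally, $\Psi(q+q^*)=2\Psi(\frac{q+q^*}2)-\ln4\ge\Psi(q)+\Psi(q^*)-\ln4$. □

## 5 OPTIMALITY AMONG FLOW PENALTIES

The candidates in Theorem 4.1 form a grid, and each coordinate supplies one genre. We will choose scores for which the optimal sets are the bases of a matroid, and then find a basis that lies mostly in a few small boxes. Such a basis is badly calibrated. The following proposition supplies the boxes.

**Proposition 5.1.** *Let $f$ be a monotone submodular function on a finite product $E_1\times\dots\times E_s$, with $f(\emptyset)=0$. Let $Z$ consist of $w=2^h$ independent uniform points, and put $\gamma=3h^2+2$. Some box $B=B_1\times\dots\times B_s$ with $|B|\le w$ has $f(B)\ge\mathbb Ef(Z)/\gamma^{s-1}$.*

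*Proof.* The cases $s=1$ and $h=0$ are immediate. Otherwise call the elements of $E_1$ rows, and those of $E_2\times\dots\times E_s$ columns. For a power of two $b\le w$, consider the product of $w/b$ independent uniform rows and $b$ independent uniform columns. Let $V$ be the largest expected value of $f$ on such a product, over the choices of $b$.

It suffices to prove that $\mathbb Ef(Z)\le\gamma V$. We can then fix the best $b$ and the best set of rows $B_1$, and apply induction to the function $Y\mapsto f(B_1\times Y)$.

Write $f(D\mid G)=f(D\cup G)-f(G)$. Let $\phi_G(b)=\mathbb Ef(D\mid G)$, where $D$ is the product of one uniform row and $b$ independent uniform columns. Let $b(G)$ be the smallest power of two $b<w$ such that
$$\phi_G(2b)\le(2-1/h)\phi_G(b),$$
and put $b(G)=w$ if there is none. Since $(1-\frac1{2h})^h\ge\frac12$, minimality gives
$$\phi_G(b(G))\ge\tfrac12b(G)\phi_G(1).\tag{4}$$

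For each power of two $b<w$, draw a stock of $w/b$ independent uniform rows. Independently, draw uniform columns $y_1,\dots,y_w$. Start with $G_0=\emptyset$. At step $i$, put $b_i=b(G_{i-1})$ and stop if $b_i=w$ or $b_1+\dots+b_{i-1}\ge w$. Otherwise take the next unused row from stock $b_i$. The stopping rule ensures that one remains. Let $D_i$ be the product of this row with $b_i$ fresh uniform columns, and let $D'_i$ be its product with $\{y_1,\dots,y_{b_i}\}$. Set $G_i=G_{i-1}\cup D_i$.

Let $G$ be the final set and $G'=\bigcup_iD'_i$. The set $G'$ lies in the union of $h$ random products of the kind defining $V$, so $\mathbb Ef(G')\le hV$. By monotonicity and submodularity,
$$f(G)-f(G')\le f(G\mid G')\le\sum_if(D_i\mid G_{i-1}\cup D'_i).$$
The process $(G_i)$ is independent of $y_1,\dots,y_w$. Given its history before step $i$, the $i$-th term therefore has expectation
$$\phi_{G_{i-1}}(2b_i)-\phi_{G_{i-1}}(b_i)\le(1-1/h)\phi_{G_{i-1}}(b_i).$$
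Also $\mathbb Ef(G)=\mathbb E\sum_i\phi_{G_{i-1}}(b_i)$. Hence $\mathbb Ef(G)\le h\,\mathbb Ef(G')\le h^2V$.

If the process stopped because $b(G)=w$, then (4) gives $w\phi_G(1)\le2\phi_G(w)\le2V$. Otherwise, (4) gives
$$w\phi_G(1)\le\sum_ib_i\phi_{G_{i-1}}(1)\le2\sum_i\phi_{G_{i-1}}(b_i).$$
Taking $Z$ independent of $G$, we conclude that
$$\mathbb Ef(Z)\le\mathbb Ef(G)+\mathbb E[w\phi_G(1)]\le3\,\mathbb Ef(G)+2V\le\gamma V.\qquad\square$$

*Proof of Theorem 4.1.* Let $E=[n]^s$. Item $(x_1,\dots,x_s)$ is uniform on the genres $(1,x_1),\dots,(s,x_s)$. If $X$ is a uniform element of an $n$-set $S$, then
$$D_{KL}(q_S\|p)=\ln n-\frac1s\sum_{\ell=1}^sH(X_\ell).\tag{5}$$

*The scores.* Among random $n$-sets that contain each item with probability $n/|E|$, let $S_0$ minimize $\mathbb EP(S_0)$. Linear programming duality gives item scores $v$ such that every realization of $S_0$ maximizes $v(S)-P(S)$. By (3), the maximizers are the bases of a matroid. Its rank function satisfies
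$$\mathrm{rk}(Y)\ge\mathbb E|S_0\cap Y|=n|Y|/|E|\qquad(Y\subseteq E).\tag{6}$$
Let $T$ consist of the $\lceil|E|/\ln n\rceil$ items of highest score, and put $\theta=|T|/|E|$. Thus $1/\ln n\le\theta\le2/\ln n$. Add a constant to all scores so that $v\ge0$ on $T$ and $v\le0$ elsewhere. This does not change the maximizers.

*A badly calibrated maximizer.* We build an independent set $I\subseteq E\setminus T$ in rounds, starting from the empty set. While $|I|\le(1-3\theta)n$, apply Proposition 5.1, with $n/2<w\le n$, to
$$f(Y)=\mathrm{rk}(I\cup(Y\setminus T))-|I|.$$

To bound $\mathbb Ef(Z)$, reveal the points of $Z$ one at a time. As long as the value is at most $\theta n$, the current span has at most $(1-2\theta)|E|$ items by (6). The next point then increases the value with probability at least $\theta$. If $\Pr[f(Z)\le\theta n]\ge\frac12$, this gives $\mathbb Ef(Z)\ge w\theta/2$. Otherwise $\mathbb Ef(Z)\ge\theta n/2$. In both cases $\mathbb Ef(Z)\ge\theta n/4$.

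We can therefore extend $I$ by at least $\theta n/(4\gamma^{s-1})$ items from one box of size at most $n$. The number $J$ of rounds is at most $4\gamma^{s-1}/\theta$, so $\ln(J+1)=O(s\ln\ln n)$.

Choose a realization of $S_0$ with $v(S_0\cap T)\le nv(T)/|E|$, and complete $I$ to a basis $S$ using its items. Then
$$v(S)\le v(S_0\cap T)\le nv(T)/|T|.$$
Regard the completion, which has fewer than $3\theta n$ items, as one more round. Conditioning on the round of $X$ gives
$$\sum_\ell H(X_\ell)\le s\ln(J+1)+\ln n+3\theta s\ln n.$$
By (5), $D_{KL}(q_S\|p)\ge(1-1/s)\ln n-O(s\ln\ln n)$.

*A better list.* Let $S'$ be a uniform $n$-subset of $T$, so that $\mathbb Ev(S')=nv(T)/|T|$. Averaged over $S'$, two independent uniform elements of $S'$ agree in a given coordinate with probability at most
$$\frac1n+\frac{n^{s-1}}{|T|}\le\frac{1+\ln n}n.$$
Entropy is at least the negative logarithm of the collision probability. Jensen's inequality and (5) give $\mathbb ED_{KL}(q_{S'}\|p)\le\ln(1+\ln n)$. Hence $\max F\ge v(S)-\ln(1+\ln n)$, and the theorem follows. □

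## 6 OPTIMALITY AMONG TRACTABLE PENALTIES

We now prove Theorem 4.2. The idea is to take a list of low penalty and hide a renamed copy of it behind a Clique instance. A solver that cannot find the clique must return another list of low penalty, in which the genres are spread less evenly over the slots. Repeating this step would eventually remove almost all genres. We reach the end of this process by an extremal choice.

Fix $\varepsilon$, and fix a length $n$ at which both (a) and (b) fail. We show that if $n$ is large in terms of $K$ and $\varepsilon$, the solver gives an algorithm for $K$-Clique whose exponent does not depend on $K$.

### 6.1 An extremal distribution of genres

For each $s$, take $c=ns$ genres and the uniform target. Identify an item with an $s$-subset of $[c]$, and a list with a tuple $x=(x_1,\dots,x_n)$ of such subsets. Every such list has $0\le D_{KL}\le\ln n$.

Let $\Gamma<\infty$ be the loss at length $n$. Suppose that $x$ and $x'$ differ in one slot. With $n+1$ candidates and very negative scores, we can exclude all other lists and give $x'$ any relevance advantage $a$ over $x$. If $a<P(x')-P(x)$, the method selects $x$ and loses at least $a-\ln n$. Hence $P(x')-P(x)\le\Gamma+\ln n$. After subtracting a constant that depends on $s$, we may assume that
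$$0\le P\le B,\qquad B=n(\Gamma+\ln n).$$

The **pattern** of genre $k$ in $x$ is the set of slots $\{j:k\in x_j\}$. The **type** of $x$ is the distribution of the pattern of a uniform genre. Two lists have the same type exactly when one is a renaming of the other. Types lie in a simplex in $\mathbb R^{2^n}$ that does not depend on $s$, and we measure distances in the maximum norm. A list of type $\nu$ covers a fraction $1-\nu(\emptyset)$ of the genres.

Fix any infinite set $\mathcal S$ of values of $s$. For a distribution $\mu$ on patterns and $\beta\in[0,B]$, call $(\mu,\beta)$ **attainable** if the following holds. For every $\eta>0$, there are an integer $\rho\ge1$ and infinitely many $s\in\mathcal S$ that have a type $\nu$ within $\eta$ of $\mu$ with
$$\Pr_{x\text{ uniform of type }\nu}[P(x)\le\beta+\eta]\ge e^{-(\ln s)^\rho}.\tag{7}$$
The attainable pairs form a closed set. It contains $(\mu,B)$ for every limit of types along $\mathcal S$, so it is nonempty and compact. Let $\beta^*$ be the least attainable $\beta$, and let
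$$\Omega=\{\mu:(\mu,\beta^*)\text{ is attainable}\}.$$

Call a set of lists **rare** if, for every $\rho$ and all large $s\in\mathcal S$, it contains less than an $e^{-(\ln s)^\rho}$ fraction of each type. A random list whose law is invariant under renaming is uniform given its type. The same bound therefore applies to its probability of lying in a rare set.

**Proposition 6.1.** *(i) For every $\eta>0$, the set of lists with $P\le\beta^*-\eta$ is rare.*

*(ii) If $W\subseteq\mathbb R^{2^n}$ is closed and disjoint from $\Omega$, then for some $\eta>0$ the set of lists with $P\le\beta^*+\eta$ and type within $\eta$ of $W$ is rare.*

*Proof.* If (i) fails, a limit of the offending types is attainable with $\beta^*-\eta$, which contradicts minimality. If (ii) fails, then for each $\eta$ a limit $\nu_\eta$ of the offending types is within $\eta$ of $W$ and is attainable with $\min(B,\beta^*+\eta)$. A limit point of $\nu_\eta$ as $\eta\to0$ lies in $W\cap\Omega$. □

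Choose $\mu\in\Omega$ with $\mu(\emptyset)$ as large as possible and, subject to this, with the largest possible support.

**Proposition 6.2.** *We have $1-\mu(\emptyset)\ge n^{\varepsilon-1}$.*

*Proof.* Suppose not. Take any $\eta>0$ so small that all types within $\eta$ of $\mu$ cover less than an $n^{\varepsilon-1}$ fraction of the genres. Take $\rho$, a large $s$ and $\nu$ as in (7), with $\beta=\beta^*$. Let $x$ be uniform of type $\nu$. Independently, let $y$ be a uniform ordered partition of $[c]$ into $n$ sets of size $s$. The list $y$ is perfectly calibrated.

Each of the at most $(2n)^n$ lists formed from these $2n$ items has a law that is invariant under renaming. By Proposition 6.1(i), with positive probability all of them have $P>\beta^*-\eta$, while $P(x)\le\beta^*+\eta$. Fix such an outcome. Give score $2\eta$ to the items of $x$ and score $0$ to those of $y$. Then $x$ beats every list containing an item of $y$, so every maximizer consists of the items of $x$. This proves (b), which we assumed to fail. □

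Fix $K\ge3$, and put
$$r=\lceil4/\varepsilon\rceil,\qquad\delta=\frac1{4K^2},\qquad J=8K^4,\qquad t=J\binom K2.$$
Given patterns $Q_1,\dots,Q_t$, call a pair of patterns $(U,U')$ a **split** if, for some $a\ne b$,
$$\mathbf 1_U+\mathbf 1_{U'}=\mathbf 1_{Q_a}+\mathbf 1_{Q_b}\quad\text{and}\quad|U|<\min(|Q_a|,|Q_b|).$$

**Proposition 6.3.** *If $n$ is large in terms of $K$ and $\varepsilon$, there are patterns $Q_1,\dots,Q_t$ in the support of $\mu$ and a number $d\ge1$ such that:*

*(i) $d\le|Q_a|\le(1+\delta)d$ for all $a$, and $|Q_a\cap Q_b|\le\delta d$ for $a\ne b$;*

*(ii) each slot belongs to at most $r$ of the patterns;*

*(iii) no split consists of two nonempty patterns in the support of $\mu$.*

*Proof.* Each slot belongs to a $\mu$-random pattern with probability $1/n$, since this is true of every type. By Proposition 6.2, the probability is at most $n^{-\varepsilon}$ when we condition on a nonempty pattern. Draw $T=\lceil n^{\varepsilon/2}\rceil$ independent patterns from this conditional law. Some slot belongs to $r$ or more of them with probability at most $n(Tn^{-\varepsilon})^r\le2^r/n<1$.

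Thus there is a $T$-tuple of nonempty patterns in the support of $\mu$ that uses each slot at most $r$ times. Choose one with the smallest product of sizes. Replacing two of its members by a split preserves the use of every slot and lowers the product. Every subtuple therefore satisfies (ii) and (iii).

At least $T/(1+\log_{1+\delta}n)$ members have sizes in a common interval $[d,(1+\delta)d]$. Each of them shares more than $\delta d$ slots with at most $2r/\delta$ others. For large $n$, we can greedily choose $t$ members that satisfy (i). □

Put $\tau=\min_a\mu(Q_a)/(2t)$. Let $\mu^\circ$ equal $\mu$ at the empty pattern and $\mu/2$ at all other patterns. Writing $e_U$ for the unit vector of pattern $U$, define the closed set
$$W=\{\nu\in\mathbb R^{2^n}:\ \nu\ge\mu^\circ+2^{-n-1}\tau(e_U+e_{U'})\text{ for some split }(U,U')\}.$$
This set is disjoint from $\Omega$. Indeed, suppose that $\nu\in W\cap\Omega$, with split $(U,U')$. Maximality of $\mu(\emptyset)$ forces $\nu(\emptyset)=\mu(\emptyset)$ and $U,U'\ne\emptyset$. The support of $\nu$ contains $U$, $U'$ and the support of $\mu$. Maximality of the support then puts $U$ and $U'$ in the support of $\mu$, contrary to Proposition 6.3(iii).

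### 6.2 Encoding a clique

Each pattern $Q_a$ will carry part of a clique. Its slots may give different answers, and there may be far more slots than patterns. We handle this with hashing. The use of short fingerprints is related to [9], and the property (8) below is a form of lossless expansion [4].

Given a graph on $[N]$, let $R=\lceil N^{1/K}\rceil$ and draw independent uniform functions $h_1,\dots,h_J:[N]\to[R]$. For large $N$, with probability at least $1/2$,
$$\sum_{\ell=1}^J\big(|V|-|h_\ell(V)|\big)\le2K|V|\quad\text{for every }V\subseteq[N]\text{ with }|V|\le n.\tag{8}$$
To see this, reveal the $J|V|$ hash values in turn. Each repeats an earlier value of the same function with conditional probability at most $n/R$. A given $V$ thus violates (8) with probability at most $2^{Jn}(n/R)^{2K|V|}=O(N^{-2|V|})$, and a union bound applies. From here on, implicit constants may depend on $n$ and $K$.

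Identify $[t]$ with the pairs $a=(e,\ell)$, where $e$ is a two-element subset of $[K]$ and $\ell\in[J]$. A **label** for $(e,\ell)$ consists of two adjacent vertices $(v_\alpha)_{\alpha\in e}$ and a fingerprint $\varphi\in[R]^K$ with $\varphi_\alpha=h_\ell(v_\alpha)$ for $\alpha\in e$. There are $O(N^3)$ labels.

For $a=(e,\ell)$ and $b=(e',\ell')$, the **$ab$-view** of a label for either index consists of its vertices $v_\alpha$ with $\alpha\in e\cap e'$, together with its fingerprint if $\ell=\ell'$. A clique $v_1,\dots,v_K$ gives labels whose views all agree, by using the fingerprints $(h_\ell(v_1),\dots,h_\ell(v_K))$. The converse holds even for distributions of labels that only nearly agree.

**Proposition 6.4.** *Assume (8). For each $a$, let $\Lambda_a$ be a random label for $a$ that takes at most $n$ values. Suppose that for all $a\ne b$, the $ab$-views of $\Lambda_a$ and $\Lambda_b$ are within total variation distance $2\delta$. Then the vertices occurring in these labels contain a $K$-clique.*

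*Proof.* For each $\alpha\in[K]$, fix an index whose pair contains $\alpha$, and let $X_\alpha$ be the vertex $v_\alpha$ of its random label. Order the values of $X_\alpha$ by decreasing probability, and let $V_i$ consist of the first $i$ values. For each $\ell$, decode a hash value as the first value of $X_\alpha$ that has this hash, and arbitrarily if there is none.

Exactly $|V_i|-|h_\ell(V_i)|$ members of $V_i$ are decoded wrongly. The law of $X_\alpha$ is a mixture of the uniform laws on the sets $V_i$. By (8), its error probabilities sum over $\ell$ to at most $2K$. Summing over $\alpha$, we find one $\ell$ for which every $X_\alpha$ has error probability at most $2K^2/J=\delta$.

Fix this $\ell$. In $\Lambda_{(e,\ell)}$, each of the two vertices is recovered from the fingerprint except with probability $3\delta$. So, except with probability $6\delta$, the two coordinates in $e$ decode to adjacent vertices that occur in the labels. Now fix $e_0$. The fingerprint of $\Lambda_{(e_0,\ell)}$ has the same property for any given $e$, except with probability $8\delta$. Since $8\delta\binom K2<1$, some fingerprint has this property for all $e$, and it decodes to a clique. □

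### 6.3 The reduction

A **trial** has the following parameters: a size $s$, a type $\nu$, distinct patterns $Q_1,\dots,Q_t$ that use each slot at most $r$ times, an integer $u$, and an accuracy $\eta$. It proceeds as follows.

1. Draw the hash functions and a uniform list $x^0$ of type $\nu$.
2. For each $a<b$, choose $u$ pairs of genres $(k,k')$ that have patterns $Q_a$ and $Q_b$ in $x^0$. Make this choice uniformly at random, with all chosen genres distinct. Reject if this is impossible.
3. Give each chosen pair an independent uniform function $\omega$ from $ab$-views to $\{0,1\}$.
4. For each slot $j$, create one candidate for each way of choosing a label for every $a$ with $j\in Q_a$. Its genres start as $x^0_j$. Consider each $a<b$ with $j\in Q_a\triangle Q_b$, and each of its pairs $(k,k')$. Exchange $k$ and $k'$ in the candidate if that pair's $\omega$ equals $1$ on the candidate's $ab$-view.
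5. Give each candidate score $0$ in its own slot and $-N$ elsewhere. Run the solver with accuracy $\eta$ for at most $N^{(3r+3)C}$ steps. Accept if the vertices in the labels of the returned items contain a $K$-clique.

Every candidate has exactly $s$ genres. The Clique algorithm runs $N$ trials for every choice of parameters with $s\le e^{\sqrt{\ln N}}$, $u\le c$ and $\eta\in\{1,\frac12,\dots,\frac1s\}$, and accepts if some trial accepts.

There are at most $(c+1)^{2^n}$ types, so there are $N^{o(1)}$ parameter choices. Each instance has $O(N^{3r})$ candidates and size $O(N^{3r+2})$. The total time is $O(N^{C'})$, where $C'$ depends only on $C$ and $\varepsilon$. The algorithm never accepts a graph without a $K$-clique.

*Proof of Theorem 4.2.* We show that the algorithm finds cliques. Use the patterns of Proposition 6.3. Choose $\eta\le\min_a\mu(Q_a)/2$, the reciprocal of an integer, such that Proposition 6.1(ii) holds for $W$ with $2\eta$. Take $\rho$, a large $s\in\mathcal S$ and $\nu$ as in (7) for $(\mu,\beta^*)$, and put $u=\lceil\tau c\rceil$. For large $s$, step 2 uses at most $t\tau c\le\mu(Q_a)c/2$ genres of each pattern $Q_a$, so it is feasible.

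Let $N$ be any integer with
$$(\ln s)^{\rho+1}\le\ln N\le(\ln s)^{\rho+2}.\tag{9}$$
For large $s$, the algorithm tries these parameters and the solver finishes within its time limit. Suppose that the graph has a $K$-clique, and condition on hash functions that satisfy (8).

Call a choice of one candidate for each slot, from those created for that slot, a **selection**. There are $N^{O(1)}$ selections. Each gives a random list whose law is invariant under renaming. Consider three events.

- **(E1)** The selection given by a fixed clique has $P\le\beta^*+\eta$.
- **(E2)** No selection has both $P\le\beta^*+2\eta$ and type within $2\eta$ of $W$.
- **(E3)** For all $a<b$ and every assignment of bits to at most $n$ of the $ab$-views, at least $2^{-n-1}u$ of the $u$ functions $\omega$ agree with the assignment.

In the clique's selection, each pair of genres is exchanged in all relevant slots or in none. This list has type $\nu$, so (E1) has probability at least $e^{-(\ln s)^\rho}$. By rarity, (E2) fails with probability at most $N^{O(1)}e^{-(\ln s)^{\rho+3}}$. By the Chernoff bound, (E3) fails with probability at most $N^{O(1)}e^{-2^{-n}u/8}$. In view of (9), both failure probabilities are $o(e^{-(\ln s)^\rho})$.

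Hence, with probability $\Omega(e^{-(\ln s)^\rho})$, a trial satisfies (8) and all three events, and the solver succeeds. By (9), this happens in at least one of the $N$ trials with probability tending to one. We show that such a trial accepts.

Since $N>B+1$, the returned list is a selection. It has $P\le\beta^*+2\eta$ by (E1), so by (E2) its type is more than $2\eta$ away from $W$. Fix $a<b$. Let $n_a(z)$ count the slots of $Q_a\setminus Q_b$ whose candidate has $ab$-view $z$, and define $n_b(z)$ on $Q_b\setminus Q_a$ in the same way.

We claim that $n_a\le n_b$ everywhere or $n_b\le n_a$ everywhere. Suppose not. To each view $z$ that occurs, assign the bit $1$ exactly when $n_b(z)<n_a(z)$. A pair of genres whose $\omega$ agrees with this assignment receives patterns $(U,U')$, where
$$|U|=|Q_a\cap Q_b|+\sum_z\min(n_a(z),n_b(z))<\min(|Q_a|,|Q_b|).$$
Thus $(U,U')$ is a split. By (E3), at least $2^{-n-1}\tau c$ pairs receive these two patterns. The genres not chosen in step 2 contribute at least $\mu^\circ-\eta$ to the type, coordinate by coordinate. The returned type is therefore within $\eta$ of $W$, a contradiction. This proves the claim.

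Let $\Lambda_a$ be the label for $a$ in a uniform slot of $Q_a$. By the claim and Proposition 6.3(i), the laws of the $ab$-views of $\Lambda_a$ and $\Lambda_b$ have common mass at least
$$\frac{\sum_z\min(n_a(z),n_b(z))}{(1+\delta)d}\ge\frac{1-\delta}{1+\delta}\ge1-2\delta.$$
By Proposition 6.4, the trial accepts.

The algorithm is thus correct for infinitely many $N$. If (a) and (b) both failed for infinitely many $n$, we would have such an algorithm for every $K$, with the same exponent $C'$. This contradicts (H+).

Finally, suppose that $P$ is neutral. The probability in (7) is then $0$ or $1$, so we can always take $\rho=1$. The algorithm does not depend on $\mathcal S$. If it failed for an infinite set $\mathcal N$ of sizes, we could apply the argument with $\mathcal S=\{\lfloor e^{\sqrt{\ln N}}\rfloor:N\in\mathcal N\}$. Each large $N\in\mathcal N$ satisfies (9) with its own $s$ and $\rho=1$. The algorithm would then be correct for infinitely many $N\in\mathcal N$, a contradiction. So it is correct for all large $N$, which contradicts (H). □

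## 7 LIMITATIONS

Our bounds are asymptotic and concern the worst case. They do not conflict with the good empirical performance reported in [1] for short lists and small candidate sets. We also give all slots equal weight in $q_L$.

Theorem 4.1 concerns networks in which items receive their flow from the slots, which is how [1] supports arbitrary scores $A_{ij}$. Special cases admit other networks. For example, on the two-dimensional grid with slot-independent scores, the items can serve as edges between the two sets of genres.

Theorem 4.2 requires a solver that works for any number of genres, and we give no bound on the number of genres in its bad instances. Its penalty cannot depend on candidates that are not displayed. For penalties that are not neutral, we need (H+) and do not know whether (H) suffices. Neither theorem covers methods that adapt the penalty to the scores or that round a fractional solution.

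## 8 CONCLUSION AND FUTURE WORK

We asked whether the exact optimization that succeeds for single-genre items can be kept for multi-genre items by changing the penalty. With a fixed number $s\ge2$ of genres per item, a flow on primary genres is asymptotically the best flow penalty, and it loses about $(1-1/s)\ln n$. With unrestricted genres, and under our hypotheses on Clique, no tractable penalty of the displayed list is asymptotically better than scoring items separately. Greedy optimization of the intended objective loses at most $\ln4$ in both settings.

Two questions remain open. The first is whether the bound $(1-1/s)\ln n$ holds for all exact polynomial-time methods when $s$ is fixed. The second is whether a tractable penalty that inspects the whole candidate set can achieve a loss of $o(\ln n)$.
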